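\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hs}{\mathrm{hs}}

\begin{document}

\title{Monotonicity of quantum relative entropy: stability of equality for channels of bounded Kraus rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a quantum channel preserves the relative entropy of two states, the inputs and outputs share a rigid block structure. We ask whether near preservation forces the two inputs and the two outputs to be close in trace norm to those of an exact equality case. The Hilbert spaces must stay the same and no ancilla is allowed, but the channel may change. For channels with at most $r$ Kraus operators we prove that the answer is yes. The modulus, which is not explicit, depends on $r$ alone, and not on the (finite) dimensions or the spectra of the states. The same holds for the mutual information with a reference system of any finite dimension.

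Without a bound on $r$ the statement is false. We construct two states and a channel whose loss of relative entropy is arbitrarily small, although they stay a constant distance from every equality case.
\end{abstract}

\section{Introduction}

The relative entropy of two density operators with $\supp(\rho)\subseteq\supp(\sigma)$ is $D(\rho\Vert\sigma)\equiv\Tr\{\rho[\log\rho-\log\sigma]\}$. Throughout, Hilbert spaces are finite-dimensional and logarithms are natural. Every quantum channel $\N$ from a system $A$ to a system $B$ obeys \cite{Lin75}
\begin{equation}
D(\rho\Vert\sigma)\geq D(\N(\rho)\Vert\N(\sigma)).\label{eq:mono}
\end{equation}
The cases of equality are known \cite{Pet88,KI02,HJPW04,MP04}. They are those in which there are decompositions
\begin{equation}
A=A_0\oplus\bigoplus_j L_j\otimes S_j,\qquad B=B_0\oplus\bigoplus_j L_j\otimes T_j\label{eq:spaces}
\end{equation}
and density operators $a_j$ on $S_j$ and $b_j$ on $T_j$ such that
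\begin{equation}
\rho=\bigoplus_j\rho_j\otimes a_j,\quad \sigma=\bigoplus_j\sigma_j\otimes a_j,\quad
\N(\rho)=\bigoplus_j\rho_j\otimes b_j,\quad \N(\sigma)=\bigoplus_j\sigma_j\otimes b_j.\label{eq:KI}
\end{equation}

Near equality has mostly been studied through recovery maps. Following Fawzi and Renner \cite{FR15}, Berta, Lemm, and Wilde \cite{BLW15} bounded the deficit in \eqref{eq:mono} from below by the error of a rotated Petz map. Sharper bounds of this kind appear in \cite{Wil15,JRSWW18,SBT17}. For the unrotated Petz map there are bounds with state-dependent constants \cite{CV20,GW21}, while the conjectured logarithmic fidelity bound is false \cite{Bha23}. The paper \cite{BLW15} also considered a circle of five equivalent inequalities: \eqref{eq:mono}, its special case for the partial trace, joint convexity, concavity of conditional entropy, and strong subadditivity. It showed that they remain equivalent when each is given a Petz remainder term.

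Another natural remainder term for an inequality is the distance to its equality cases. For strong subadditivity, such a term cannot be independent of the dimensions, because states with small conditional mutual information can be far from all quantum Markov chains \cite{ILW08,CSW12}. Salzmann, Bergh, and Datta \cite{SBD24} obtained a dimension-dependent bound by compactness; see \cite{RRBLT26} for a recent survey. They also showed that one approximate fixed point of a channel can be made exact at a dimension-free cost, whereas two cannot be made exact at a cost polynomial in the dimension and the error if the channel is to move little in diamond norm. Kitaev \cite{Kit24} proved a dimension-free structure theorem for almost idempotent channels, under a hypothesis that concerns all inputs.

The circle of equivalences suggests that \eqref{eq:mono} is no more stable than strong subadditivity. However, an equality case of \eqref{eq:mono} is a triple $(\rho,\sigma,\N)$, and the inequality sees the channel only through two outputs. If we measure how far the four states in the inequality have to move, we arrive at
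\begin{equation}
\dist(\rho,\sigma,\N)\equiv\inf\max\big\{\Vert\rho-\rho'\Vert_1,\ \Vert\sigma-\sigma'\Vert_1,\ \Vert\N(\rho)-\N'(\rho')\Vert_1,\ \Vert\N(\sigma)-\N'(\sigma')\Vert_1\big\}.
\end{equation}
The infimum is over all triples $(\rho',\sigma',\N')$ on the same spaces $A$ and $B$ for which the two sides of \eqref{eq:mono} are finite and equal. Does the deficit control this distance, uniformly in the dimension? To our knowledge the question has not been considered.

Our first contribution is a positive answer for channels of bounded Kraus rank. For every $r$ there is a non-decreasing function $g_r$, with $g_r(t)>0$ for $t>0$, such that
\begin{equation}
D(\rho\Vert\sigma)-D(\N(\rho)\Vert\N(\sigma))\geq g_r\big(\dist(\rho,\sigma,\N)\big)\label{eq:main}
\end{equation}
whenever $\N$ has at most $r$ Kraus operators (Corollary~\ref{cor:rel}). This covers, for instance, the loss of a fixed number of qubits from an arbitrarily large system. Recovery bounds say that such a channel can be approximately reversed. Inequality \eqref{eq:main} says that the four states are close to having the exact form \eqref{eq:KI}. It follows from Theorem~\ref{thm:main}, the analogous statement for mutual information. The proof uses an ultrafilter and gives no formula for $g_r$.

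Our second contribution is that no function independent of $r$ can serve in \eqref{eq:main} (Theorem~\ref{thm:counter}). The obstruction is that a channel can perform a nearly harmless measurement and write the outcome into the eigenvalues of its output, from where no small perturbation removes it. We also record that the freedom to change the channel is needed already for $r=2$ (Proposition~\ref{prop:pt}); this is essentially an entropic form of a theorem of Ioana \cite{Ioa21}. So at bounded Kraus rank the present remainder term separates two members of the circle in \cite{BLW15}.

Section~\ref{sec:links} turns a small entropy loss into a fractional matching between input and output. Section~\ref{sec:summands} rounds part of such a matching to exact common summands, and Section~\ref{sec:mi} iterates the rounding. The last two sections contain the corollary and the counterexamples. Results quoted from the literature are stated in Appendix~\ref{app}.

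\section{Links between bipartite operators}\label{sec:links}

The reference system $R$ is a spectator. We omit identity operators on $R$, and direct sums are always taken in the other tensor factor. We write $\Vert\cdot\Vert_p$ for the Schatten norms.

Let $\xi$ and $\zeta$ be positive semi-definite operators on $RA$ and $RB$. A \emph{link} from $\xi$ to $\zeta$ is a finite family of operators $K_\alpha:A\to B$ and \emph{ratios} $\lambda_\alpha>0$ such that
\begin{equation}
\sum_\alpha K_\alpha^\dag K_\alpha\leq I_A,\qquad\sum_\alpha\lambda_\alpha K_\alpha K_\alpha^\dag\leq I_B.\label{eq:link}
\end{equation}
Its \emph{mass} and its \emph{defect} are
\begin{equation}
\sum_\alpha\Vert K_\alpha\xi\Vert_2^2\qquad\text{and}\qquad\Big(\sum_\alpha\Vert K_\alpha\xi-\sqrt{\lambda_\alpha}\,\zeta K_\alpha\Vert_2^2\Big)^{1/2}.
\end{equation}
One should think of $K_\alpha$ as identifying a piece of $\xi^2$ with $\lambda_\alpha$ times a piece of $\zeta^2$. Every subfamily of a link is a link. We use two further operations.

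\emph{Reversal.} The family $(\sqrt{\lambda_\alpha}K_\alpha^\dag,1/\lambda_\alpha)$ is a link from $\zeta$ to $\xi$ with the same defect $\eta$. By Cauchy--Schwarz, the masses of the individual members change by at most $\eta(\Vert\xi\Vert_2+\Vert\zeta\Vert_2)$ in total.

\emph{Slicing.} If $\xi=\bigoplus_j\xi_j$ and $\zeta=\bigoplus_k\zeta_k$, we may replace each $K_\alpha$ by the collection of its blocks. This preserves \eqref{eq:link}, the mass, and the defect. The blocks leaving $\xi_j$ have total mass at most $\Vert\xi_j\Vert_2^2$.

\begin{lemma}\label{lem:link}
Let $\N$ have at most $r$ Kraus operators, let the density operators $\rho_{RA}$ and $\rho_{RB}\equiv\N(\rho_{RA})$ be positive definite, and put $\Delta\equiv I(R;A)_\rho-I(R;B)_\rho$. For every $\beta\in(0,1]$ there is a link from $\xi=\rho_{RA}^{1/2}$ to $\zeta=\rho_{RB}^{1/2}$ with mass one and defect at most $C_\beta\sqrt\Delta+\beta/2$, where $C_\beta$ depends only on $\beta$. Moreover,
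\begin{equation}
\sum_\alpha(\lambda_\alpha+\lambda_\alpha^{-1})\Vert K_\alpha\xi\Vert_2^2\leq4r.\label{eq:tight}
\end{equation}
\end{lemma}

\begin{proof}
We first use harmonic measure on a strip, in the spirit of \cite{Wil15,JRSWW18}. Let $N_e$ be the Kraus operators, and define
\[
N_e(z)\equiv\rho_B^{-z}N_e\rho_A^z,\qquad g(z)\equiv\sum_e\Tr\{N_e^\dag\rho_{RB}^zN_e(z)\rho_{RA}^{1-z}\}.
\]
Then $g(0)=1$ and $g'(0)=-\Delta$. For real $t$,
\begin{equation}
\sum_eN_e(it)^\dag N_e(it)=I_A,\qquad\sum_eN_e(\tfrac12+it)N_e(\tfrac12+it)^\dag=I_B.\label{eq:norm}
\end{equation}
Hence the tuples
\[
U_t\equiv(N_e(it)\xi)_e,\qquad V_t\equiv(\zeta N_e(\tfrac12+it))_e,\qquad W_t\equiv(\rho_{RB}^{-it}N_e\rho_{RA}^{1/2+it})_e
\]
are unit vectors for the Hilbert--Schmidt inner product. We have $g(it)=\langle W_t,U_t\rangle$ and $g(\frac12+it)=\langle W_t,V_t\rangle$. So $1-\operatorname{Re}g$ is a bounded harmonic function on the strip $0\leq\operatorname{Re}z\leq\frac12$ with boundary values $\frac12\Vert W_t-U_t\Vert^2$ and $\frac12\Vert W_t-V_t\Vert^2$. Their sum is at least $\frac14\Vert U_t-V_t\Vert^2$. The two Poisson kernels at $x\in(0,\frac12)$ satisfy
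\[
\frac{\sin2\pi x}{\cosh2\pi t\mp\cos2\pi x}\geq\frac{\sin2\pi x}{2\cosh^2\pi t}.
\]
Dividing the Poisson formula by $x$ and letting $x\searrow0$ gives
\begin{equation}
\Delta\geq\frac\pi4\int\frac{\Vert U_t-V_t\Vert^2}{\cosh^2\pi t}\,dt.\label{eq:poisson}
\end{equation}

Next we take an operator Fourier transform with a Gaussian window, as in \cite{CKBG23}. Let $\phi(t)\equiv(2\beta^2/\pi)^{1/4}e^{-\beta^2t^2}$, with unitary Fourier transform $f$. Then $\phi^2$ and $f^2$ are centered normal densities of variances $1/(4\beta^2)$ and $\beta^2$. Write the spectral decompositions as $\rho_A=\sum_aaP_a$ and $\rho_B=\sum_bbQ_b$, and put $s\equiv\log(a/b)$. For $y\in\mathbb R$ define $\lambda_y\equiv e^{y-\beta^2/2}$ and
\[
K_{e,y}\equiv\frac1{\sqrt{2\pi}}\int\phi(t)e^{-ity}N_e(it)\,dt=\sum_{a,b}f(y-s)\,Q_bN_eP_a.
\]
Since $\sqrt{\lambda_y}f(y-s)=e^{s/2}f(y-s-\beta^2)$, we also have
\[
\sqrt{\lambda_y}K_{e,y}=\frac1{\sqrt{2\pi}}\int\phi(t)e^{-ity}e^{it\beta^2}N_e(\tfrac12+it)\,dt.
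\]
By Plancherel's theorem and \eqref{eq:norm}, this continuous family satisfies \eqref{eq:link} with equality, and its squared defect is $\int\phi(t)^2\Vert U_t-e^{it\beta^2}V_t\Vert^2dt$. The bound on the defect follows from \eqref{eq:poisson} and $|e^{it\beta^2}-1|\leq\beta^2|t|$, with $C_\beta^2=\frac4\pi\sup_t\phi(t)^2\cosh^2\pi t$.

Finally, $\Vert K_{e,y}\xi\Vert_2^2=\sum_{a,b}f(y-s)^2a\Vert Q_bN_eP_a\Vert_2^2$. So the left side of \eqref{eq:tight} equals
\[
\sum_e\Vert N_e(\tfrac12)\rho_A^{1/2}\Vert_2^2+e^{\beta^2}\sum_e\Vert\rho_B^{1/2}N_e\Vert_2^2\leq r+3r,
\]
because $N_e$ and $N_e(\frac12)$ are contractions. All the quantities involved form the integral of one function with values in a finite-dimensional space. By Carath\'eodory's theorem this integral is a finite non-negative combination of values of the function. Absorbing the coefficients into the operators gives a finite family.
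\end{proof}

The next lemma is an instance of Connes' rounding argument \cite{Con76}.

\begin{lemma}\label{lem:round}
A link with defect $\eta$ can be replaced by a link $(\sqrt{\nu_i}\,v_i,\lambda_i)$ of the same mass, where $0<\nu_i\leq1$ and the $v_i$ are non-zero partial isometries. Its squared defect is at most $2\eta(\Vert\xi\Vert_2+\Vert\zeta\Vert_2)$. No new ratios appear, and a sliced link remains sliced.
\end{lemma}

\begin{proof}
For a member $(K,\lambda)$ with polar decomposition $K=v|K|$, let $v_t\equiv v\,\mathbf 1(|K|^2>t)$ for $t>0$. This takes finitely many values, and $\int v_t^\dag v_t\,dt=K^\dag K$ and $\int v_tv_t^\dag dt=KK^\dag$. We replace $K$ by the non-zero values of $v_t$, weighted by the lengths of the corresponding intervals. These lengths are at most one since $K$ is a contraction.

On $A\oplus B$ put $h\equiv K+K^\dag$ and $\Xi\equiv\xi\oplus\sqrt\lambda\zeta$. Then $v_t+v_t^\dag=F_t(h)$ for $F_t(x)\equiv\operatorname{sgn}(x)\mathbf 1(x^2>t)$, and
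\[
\int_0^\infty|F_t(x)-F_t(y)|^2dt\leq|x-y|(|x|+|y|).
\]
Expanding in eigenspaces of $h$ and applying Cauchy--Schwarz gives $\int\Vert[F_t(h),\Xi]\Vert_2^2dt\leq2\Vert[h,\Xi]\Vert_2\Vert h\Xi\Vert_2$, that is,
\[
\int_0^\infty\Vert v_t\xi-\sqrt\lambda\zeta v_t\Vert_2^2dt\leq\sqrt2\,\Vert K\xi-\sqrt\lambda\zeta K\Vert_2\big(\Vert K\xi\Vert_2^2+\lambda\Vert\zeta K\Vert_2^2\big)^{1/2}.
\]
Sum over the members and apply Cauchy--Schwarz again.
\end{proof}

\section{Common direct summands}\label{sec:summands}

In this section, and in the proof of Theorem~\ref{thm:main}, all spaces, operators, and index sets depend on an integer $n$, which we suppress. Limits and $o(1)$ refer to a fixed free ultrafilter, and statements are only required to hold on a set of $n$ in that ultrafilter. Constants do not depend on $n$.

For positive semi-definite $\xi$ on $RA$ and $\xi'$ on $RA'$, let
\[
\mathsf d(\xi,\xi')\equiv\inf\Vert V\xi V^\dag-V'\xi'V'^\dag\Vert_2,
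\]
where $V$ and $V'$ are isometries from $A$ and $A'$ into a common space. This is a pseudometric, and $\mathsf d^2$ is subadditive under direct sums. We write $(\xi_j)_j\simeq(\xi'_j)_j$ if $\sum_j\mathsf d(\xi_j,\xi_j')^2=o(1)$. Spaces may thus be padded with zeros for now. The padding is removed at the end of Section~\ref{sec:mi}.

\emph{Transport.} Let $\xi\simeq\xi'$ and $\zeta\simeq\zeta'$ have bounded $2$-norms. A link from $\xi$ to $\zeta$ with defect $o(1)$ gives a link from $\xi'$ to $\zeta'$ with the same ratios and defect $o(1)$, in which the masses of the members change by $o(1)$ in total. To see this, extend the link by zero to the common spaces. By \eqref{eq:link}, replacing $(\xi,\zeta)$ by $(\xi',\zeta')$ there has an effect $o(1)$. Then compress to the spaces of $\xi'$ and $\zeta'$. This does not increase the defect, and the mass lost is at most the squared defect.

We need a variant of Connes' asymptotic centralizer \cite{Con74}. Let $\Xi\geq0$ act on $RH$ and have bounded $2$-norm, and let $\mathcal M$ be a unital $*$-algebra of operators on $H$. Define $\mathcal P(\Xi,\mathcal M)$ as the $C^*$-algebra of sequences $x\in\mathcal M$ that are bounded in operator norm and satisfy $\Vert[x,\Xi]\Vert_2=o(1)$, modulo the ideal of those with $\Vert x\Xi\Vert_2=o(1)$. It has the faithful trace $\tau(x)\equiv\lim\Tr\{x\Xi^2\}$.

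Its unit ball is complete for the norm $\tau(x^\dag x)^{1/2}$. Indeed, suppose contractions $x^{(l)}$ have successive distances below $2^{-l}$. Their limit is represented by $x_n^{(k(n))}$, where $k(n)\leq n$ is maximal such that $\Vert[x_n^{(l)},\Xi_n]\Vert_2$ and $\Vert(x_n^{(l+1)}-x_n^{(l)})\Xi_n\Vert_2$ are below $2^{-l}$ for all $l\leq k(n)$. Therefore $\mathcal P(\Xi,\mathcal M)$ is a finite von Neumann algebra and $\tau$ is normal. Its contractions are represented by contractions. Its projections are represented by projections, because $|\mathbf 1(t\geq\frac12)-t|\leq2|t-t^2|$ for real $t$.

\begin{lemma}\label{lem:pair}
Let $m>0$ and $M\geq1$ be constants, and let $\xi=\bigoplus_j\xi_j$ and $\zeta=\bigoplus_k\zeta_k$ have bounded $2$-norms. Suppose there is a link from $\xi$ to $\zeta$ with limiting mass at least $m$, defect $o(1)$, and ratios in $[1/M,1]$. Then there are positive semi-definite operators $\xi'_j$, $\zeta'_k$, $\psi_i$, labels $j(i)$, $k(i)$, and numbers $\lambda_i\in[1/M,1]$ such that
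\[
(\xi_j)_j\simeq\Big(\xi'_j\oplus\bigoplus_{i:\,j(i)=j}\sqrt{\lambda_i}\,\psi_i\Big)_j,\qquad
(\zeta_k)_k\simeq\Big(\zeta'_k\oplus\bigoplus_{i:\,k(i)=k}\psi_i\Big)_k,
\]
and $\lim\sum_i\lambda_i\Vert\psi_i\Vert_2^2\geq m/(216M^3)$.
\end{lemma}

\begin{proof}
Write $A=\bigoplus_jA_j$ and $B=\bigoplus_kB_k$. After slicing and Lemma~\ref{lem:round}, the link is $(\sqrt{\nu_i}v_i,\lambda_i)$ with $v_i:A_{j(i)}\to B_{k(i)}$. Put $\epsilon_i\equiv\Vert v_i\xi-\sqrt{\lambda_i}\zeta v_i\Vert_2$, so that $\sum_i\nu_i\epsilon_i^2\leq\eta^2$ for some positive $\eta=o(1)$. Let $L_i$ be the initial space of $v_i$, let $\iota_i:L_i\to A$ be the inclusion, and put $\iota'_i\equiv v_i\iota_i$ and $\chi_i\equiv\iota_i^\dag\xi\iota_i$. Restricting $v_i\xi-\sqrt{\lambda_i}\zeta v_i$ to $L_i^\perp$ and to $L_i$ shows that
\begin{equation}
\Vert\iota_i\chi_i-\xi\iota_i\Vert_2\leq\epsilon_i,\qquad\Vert\iota'_i\chi_i-\sqrt{\lambda_i}\zeta\iota'_i\Vert_2\leq\epsilon_i.\label{eq:pieces}
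\end{equation}
In particular, $\mu\equiv\sum_i\nu_i\Vert\chi_i\Vert_2^2$ has limit at least $m$.

\emph{Selecting pieces with little overlap.} Keep each $i$ independently with probability $\theta\nu_i$, where $\theta\equiv1/(36M^3)$. Over the kept indices, form $L\equiv\bigoplus L_i$ and $\chi\equiv\bigoplus\chi_i$, and the row operators $\Sigma_A\equiv(\iota_i):L\to A$ and $\Sigma_B\equiv(\iota'_i):L\to B$. Put
\[
X\equiv\Vert\chi\Vert_2^2,\qquad Y\equiv\Vert(\Sigma_A^\dag\Sigma_A-I)\chi\Vert_2^2+\Vert(\Sigma_B^\dag\Sigma_B-I)\chi\Vert_2^2,\qquad Z\equiv\sum_{i\text{ kept}}\epsilon_i^2.
\]
The quantity $Y$ is the sum of $\Vert\iota_l^\dag\iota_i\chi_i\Vert_2^2+\Vert\iota_l'^\dag\iota'_i\chi_i\Vert_2^2$ over kept pairs $l\neq i$. Since $\sum_l\nu_l\iota_l\iota_l^\dag\leq I$ and $\sum_l\nu_l\iota'_l\iota_l'^\dag\leq MI$, we have $\mathbb EY\leq2M\theta^2\mu$. Also $\mathbb EX=\theta\mu$ and $\mathbb EZ\leq\eta^2$. So we can fix an outcome with $X-9M^2Y-Z/\eta\geq\theta\mu/2-\eta$. For it,
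\begin{equation}
\lim X\geq\frac m{72M^3},\qquad Y\leq\frac X{9M^2},\qquad Z\leq\eta X.\label{eq:XYZ}
\end{equation}
Moreover, $X=\Tr\{\Sigma_A\chi\Sigma_A^\dag\xi\}\leq\Vert\Sigma_A^\dag\Sigma_A\chi\Vert_2\Vert\xi\Vert_2\leq\frac43\sqrt X\Vert\xi\Vert_2$. Thus $X$ is bounded and $Z=o(1)$.

\emph{Removing the overlap.} Let $L^{(j)}\equiv\bigoplus_{j(i)=j}L_i$, and consider
\[
\mathcal P_A\equiv\mathcal P\Big(\chi\oplus\xi,\bigoplus_j\mathcal B(L^{(j)}\oplus A_j)\Big),\qquad\mathcal D\equiv\mathcal P\Big(\chi,\bigoplus_i\mathcal B(L_i)\Big).
\]
If $e$ is the projection onto $L$, then $\mathcal D\subseteq e\mathcal P_Ae$ and $\tau(e)=\lim X$.

A maximal abelian $*$-subalgebra of $\mathcal D$ is maximal abelian in $e\mathcal P_Ae$ as well. Indeed, it contains every sequence of signs $u=\bigoplus_i\pm I_{L_i}$, since these are central in $\mathcal D$. If $x\in e\mathcal P_Ae$ commutes with all of them, then choosing the worst signs for each $n$ gives $\max_u\Vert(uxu-x)\chi\Vert_2=o(1)$. Averaging over $u$ shows that $x\in\mathcal D$.

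Now let $x$ be obtained from $\Sigma_A$ by lowering to one all singular values larger than one. Then $x+x^\dag$ is a $1$-Lipschitz function of $\Sigma_A+\Sigma_A^\dag$, and such functions do not increase the $2$-norm of a commutator. Hence $x\in\mathcal P_A$ by \eqref{eq:pieces}. By \eqref{eq:XYZ},
\[
\tau(e-x^\dag x)=\lim\Tr\{\chi(I-\Sigma_A^\dag\Sigma_A)_+\chi\}\leq\lim\sqrt{XY}\leq\tau(e)/3.
\]
The support of $x^\dag x$ is equivalent to a subprojection of $1-e$, by polar decomposition in $\mathcal P_A$. By Lemma~\ref{lem:kadison} it is also equivalent to a projection $P_A\in\mathcal D$. Thus $P_A\precsim1-e$ in $\mathcal P_A$ and $\tau(e-P_A)\leq\tau(e)/3$.

Repeat this with $\Sigma_B$, $\zeta$, the labels $k(i)$, and $\tilde\chi\equiv\bigoplus_i\lambda_i^{-1/2}\chi_i$. The algebra $\mathcal D$ is unchanged, and its new trace satisfies $\tilde\tau\geq\tau$. We obtain $P_B\in\mathcal D$ with $P_B\precsim1-e$ in the corresponding algebra $\mathcal P_B$, and $\tilde\tau(e-P_B)\leq M\lim\sqrt{XY}\leq\tau(e)/3$. Hence $P\equiv P_A\wedge P_B$ has $\tau(P)\geq\tau(e)/3$.

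\emph{Returning to matrices.} Represent $P$ by projections $\bigoplus_iP_i$, and put $\psi_i\equiv\lambda_i^{-1/2}P_i\chi_iP_i$. Then $\lim\sum_i\lambda_i\Vert\psi_i\Vert_2^2=\tau(P)\geq m/(216M^3)$. Since $P\precsim1-e$ in $\mathcal P_A$, there are contractions $y=yP:L\to A$ that map $L^{(j)}$ into $A_j$ and satisfy
\[
\Vert y\chi-\xi y\Vert_2=o(1),\qquad\Vert(P-y^\dag y)\chi\Vert_2=o(1).
\]
The isometry $w\equiv(y,(P-y^\dag y)^{1/2}):PL\to A\oplus L$ maps $PL^{(j)}$ into $A_j\oplus L^{(j)}$. With $\bar\xi\equiv\xi\oplus0$, it satisfies $\Vert wP\chi P-\bar\xi w\Vert_2=o(1)$. Therefore $\bar\xi$ is within $o(1)$ of
\[
wP\chi Pw^\dag+(I-ww^\dag)\bar\xi(I-ww^\dag).
\]
All of these operators are block diagonal in $j$, which gives the first relation. The second follows in the same way from $\mathcal P_B$.
\end{proof}

The gain in Lemma~\ref{lem:pair} deteriorates with $M$, and $M$ will grow during our iteration. We obtain a gain independent of $M$ by matching several light copies to each heavy piece.

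\begin{lemma}\label{lem:star}
Under the hypotheses of Lemma~\ref{lem:pair}, there are decompositions
\begin{equation}
(\xi_j)_j\simeq\Big(\xi'_j\oplus\bigoplus_{i:\,j(i)=j}\sqrt{\lambda_i}\,\psi_{c(i)}\Big)_j,\qquad(\zeta_k)_k\simeq\Big(\bigoplus_{c:\,k(c)=k}\psi_c\Big)_k\label{eq:packing}
\end{equation}
with $\lambda_i\in[1/M,1]$, such that the loads $\ell_c\equiv\sum_{i:\,c(i)=c}\lambda_i$ are at most $2$ and $u\equiv\lim\sum_c\ell_c\Vert\psi_c\Vert_2^2\geq m/4$.
\end{lemma}

\begin{proof}
Start from the trivial decomposition, which has no indices $i$. Suppose that we have \eqref{eq:packing} with loads at most $2$ and $u<m/4$. Transport the original link to the right-hand sides and slice it. The members leaving the summands $\sqrt{\lambda_i}\psi_{c(i)}$ have limiting mass at most $u$. By reversal, so do the members entering the summands $\psi_c$ with $\ell_c>1$. The others form a link from $\bigoplus_j\xi'_j$ to $\bigoplus_{\ell_c\leq1}\psi_c$ of limiting mass at least $m/2$.

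Apply Lemma~\ref{lem:pair} to this link. It splits each $\psi_c$ with $\ell_c\leq1$ into pieces. Split every existing copy of $\psi_c$ in the same way; the total squared error is $o(1)$ because $\ell_c\leq1$. Each piece inherits the load $\ell_c$ and acquires at most one new copy, so loads remain at most $2$. The value $u$ increases by at least $m/(432M^3)$. A constant number of such steps therefore suffices.
\end{proof}

\section{Stability for monotonicity of mutual information}\label{sec:mi}

\begin{theorem}\label{thm:main}
For every $r\in\mathbb N$ and $\varepsilon>0$ there are $\delta>0$ and $\kappa\in\mathbb N$ with the following property. Let $\rho_{RA}$ be a density operator on finite-dimensional systems, let $\N$ be a channel from $A$ to $B$ with at most $r$ Kraus operators, and let $\rho_{RB}\equiv\N(\rho_{RA})$. Suppose that
\[
I(R;A)_\rho-I(R;B)_\rho\leq\delta.
\]
Then there are decompositions \eqref{eq:spaces} with $\dim S_j,\dim T_j\leq\kappa$, density operators $a_j$ on $S_j$ and $b_j$ on $T_j$, and positive semi-definite operators $\omega_j$ on $RL_j$ of total trace one, such that
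\begin{equation}
\Big\Vert\rho_{RA}-\bigoplus_j\omega_j\otimes a_j\Big\Vert_1\leq\varepsilon,\qquad\Big\Vert\rho_{RB}-\bigoplus_j\omega_j\otimes b_j\Big\Vert_1\leq\varepsilon.\label{eq:concl}
\end{equation}
\end{theorem}

\begin{proof}
Suppose the statement fails for some $r$ and $\varepsilon$. For each $n$, take a counterexample with $\delta=1/n$ and $\kappa=n$. After halving $\varepsilon$ and doubling $\delta$, we may assume by continuity that $\rho_{RA}$ is positive definite. Restricting $B$ to the support of $\N(I)$ makes $\rho_{RB}$ positive definite too. Lemma~\ref{lem:link}, with $\beta\to0$ slowly, gives a link from $\xi=\rho_{RA}^{1/2}$ to $\zeta=\rho_{RB}^{1/2}$ with mass one and defect $o(1)$ that satisfies \eqref{eq:tight}.

\emph{Step 1: models.} A \emph{cluster} consists of an operator $\chi_j\geq0$ on some $RL_j$ and two lists $a_j=(a_{j\mu})_\mu$ and $b_j=(b_{j\nu})_\nu$ of positive numbers. One list may be empty, and their sums satisfy $|a_j|+|b_j|=1$. A \emph{model} is a finite family of clusters, with all list entries bounded below by a positive constant, such that
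\begin{equation}
\xi\simeq\bigoplus_{j,\mu}\sqrt{a_{j\mu}}\,\chi_j,\qquad\zeta\simeq\bigoplus_{j,\nu}\sqrt{b_{j\nu}}\,\chi_j.\label{eq:model}
\end{equation}
For example, $(\xi,(1),\emptyset)$ and $(\zeta,\emptyset,(1))$ form a model. Define the weight and the bias of a cluster, and the energy of a model, by
\[
w_j\equiv\Vert\chi_j\Vert_2^2,\qquad s_j\equiv|a_j|-|b_j|,\qquad\mathcal E\equiv\lim\sum_jw_js_j^2.
\]
Since $\lim\sum_jw_j=2$, we have $\mathcal E\leq2$.

\emph{Step 2: lowering the energy.} We claim that a model with $\mathcal E=4\gamma>0$ can be replaced by one whose energy is smaller by at least $\gamma^4/96$. It follows that there are models of arbitrarily small energy.

Transport the original link to \eqref{eq:model} and slice it. Let $\pi_{jk}$ be the mass going from the copies of $\chi_j$ to the copies of $\chi_k$. Then $\sum_k\pi_{jk}\leq|a_j|w_j$, and both sides sum over $j$ to $1+o(1)$. So the row sums of $\pi$ equal $|a_j|w_j$ up to a total error $o(1)$. By reversal, the column sums equal $|b_k|w_k$ up to a total error $o(1)$. Consequently
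\[
\lim\sum_{j,k}\pi_{jk}(s_j-s_k)=\lim\sum_jw_j(|a_j|-|b_j|)s_j=4\gamma.
\]
As $s_j-s_k\leq2$, the pairs with $s_j-s_k\geq2\gamma$ have limiting mass at least $\gamma$. For each such pair, one of the at most $3/\gamma$ points $t\in\gamma\mathbb Z\cap[-1,1]$ satisfies $s_k\leq t$ and $s_j\geq t+\gamma$. So for some $t$, a limiting mass of at least $\gamma^2/3$ goes from $J_+\equiv\{j:s_j\geq t+\gamma\}$ to $J_-\equiv\{k:s_k\leq t\}$.

Keep only these members, and delete those with $\lambda+\lambda^{-1}>48r/\gamma^2$. By \eqref{eq:tight}, a limiting mass of at least $\gamma^2/4$ remains. This is the only place where $r$ is used. Replace each remaining member $(K,\lambda)$, which goes from a copy $(j,\mu)$ to a copy $(k,\nu)$, by
\[
\big(\sqrt{a_{j\mu}}\,K,\ \lambda b_{k\nu}/a_{j\mu}\big).
\]
Since $|a_j|,|b_k|\leq1$, this is a link from $\bigoplus_{J_+}\chi_j$ to $\bigoplus_{J_-}\chi_k$. Its mass and defect are unchanged, and its ratios lie in $[1/M,M]$ for some constant $M$. Half of the mass is carried either by the ratios at most one or by the ratios at least one. In the second case we reverse the link. In both cases Lemma~\ref{lem:star} applies with $m=\gamma^2/8$, with one of $J_\pm$ as the source and the other as the target.

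In the notation of \eqref{eq:packing}, replace each source operator $\chi_j$ by $\xi'_j$ and keep its lists. Replace the target clusters by one cluster for each $c$, with operator $\sqrt{1+\ell_c}\,\psi_c$. Its first list is the concatenation of $a_{k(c)}$ with the lists $\lambda_ia_{j(i)}$ for $c(i)=c$, all divided by $1+\ell_c$. Its second list is formed from the $b$'s in the same way. Then \eqref{eq:model} still holds, and the lower bound on the entries decreases by a factor of at most $3M$. So we have a model.

The bias of $c$ is the average of $s_{k(c)}$, with weight one, and of the $s_{j(i)}$, with weights $\lambda_i$. The latter all lie on one side of $s_{k(c)}$, at distance at least $\gamma$. Splitting a cluster does not change the energy, and merging lowers it by the weighted variance of the biases. The energy thus drops by at least
\[
\lim\sum_c\Vert\psi_c\Vert_2^2\frac{\ell_c}{1+\ell_c}\gamma^2\geq\frac{\gamma^2}3\cdot\frac m4=\frac{\gamma^4}{96}.
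\]

\emph{Step 3: balancing.} Take a model of small energy, so that $\lim\sum_jw_j|s_j|\leq\sqrt{2\mathcal E}$ is small. Discard the clusters with an empty list. For the others, put $\omega_j\equiv\min\{|a_j|,|b_j|\}\chi_j^2$ and normalize the two lists to diagonal density operators, again called $a_j$ and $b_j$. This changes the squares of the right-hand sides of \eqref{eq:model} by at most $\sum_jw_j|s_j|$ in trace norm. Finally, normalize the total trace of the $\omega_j$.

The lists have bounded length. By Lemma~\ref{lem:PS}, for any $\eta>0$ we therefore obtain an $n$ for which \eqref{eq:concl} holds with error $\eta$ and $\dim S_j,\dim T_j\leq n$. However, the decompositions so far are decompositions of larger spaces $\bar A\supseteq A$ and $\bar B\supseteq B$.

\emph{Step 4: removing the padding.} The marginal of $\bigoplus_j\omega_j\otimes a_j$ on $\bar A$ has eigenvalues $p_jx_{ju}a_{j\mu}$, where $p_j\equiv\Tr\omega_j$ and the probability vectors $x_j$ and $a_j$ are in decreasing order. This marginal gives weight at least $1-\eta$ to $A$. So some set of at most $\dim A$ eigenvalues has sum at least $1-\eta$. We may choose it so that its part $G_j$ in each block is closed under lowering $u$ and $\mu$. Let $\eta_j$ be the probability of the complement of $G_j$ under $x_j\otimes a_j$, so that $\sum_jp_j\eta_j\leq\eta$.

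Discard the blocks with $\eta_j=1$. In the others, let $u_j$ and $\mu_j$ be the largest indices with $\sum_{u\geq u_j}x_{ju}>\sqrt{\eta_j}$ and $\sum_{\mu\geq\mu_j}a_{j\mu}>\sqrt{\eta_j}$. The quadrant $\{u\geq u_j,\mu\geq\mu_j\}$ has probability greater than $\eta_j$, so it meets $G_j$. Hence the rectangle $\{u\leq u_j,\mu\leq\mu_j\}$ lies in $G_j$, and each of its sides omits probability at most $\sqrt{\eta_j}$.

Do the same for $B$, using the same eigenbasis of $L_j$. Truncate $S_j$ and $T_j$ accordingly, truncate $L_j$ at the smaller of the two values of $u_j$, and renormalize. By the gentle measurement lemma \cite{Win99} and concavity, both states move by $O(\eta^{1/4})$. They still have the form in \eqref{eq:concl}.

The first new state $\omega$ lives on $RE$, where $E=\bigoplus_jL_j\otimes S_j$ now has dimension at most $\dim A$. Let $\iota:E\to\bar A$ be the inclusion and $\Pi$ the projection onto $A$. Write $\Pi\iota=U|\Pi\iota|$ with an isometry $U:E\to A$. Then $U^\dag\iota=|\Pi\iota|\geq\iota^\dag\Pi\iota$, and so
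\[
\Vert(U-\iota)\omega^{1/2}\Vert_2^2\leq2(1-\Tr\{\Pi\omega\})=O(\eta^{1/4}).
\]
Thus $U$ moves the decomposition into $A$ at a cost $O(\eta^{1/8})$ in trace norm. The same applies to $B$. The implied constants are absolute, so for small $\eta$ this contradicts the choice of the counterexamples.
\end{proof}

\begin{remark}
Take $\N=\Tr_E$ with $\dim E\leq r$. If $I(R;E|B)_\rho$ is small, then $\rho_{RBE}$ and $\rho_{RB}$ are close to two states that can be converted into each other exactly without touching $R$. The theorem does not claim that the conversion is the partial trace, so it does not place $\rho_{RBE}$ near a Markov chain.
\end{remark}

\section{Remainder term for monotonicity of relative entropy}

\begin{corollary}\label{cor:rel}
For every $r\in\mathbb N$ there is a non-decreasing function $g_r:[0,2]\to[0,1]$, positive on $(0,2]$, such that \eqref{eq:main} holds for all finite-dimensional density operators with $\supp(\rho)\subseteq\supp(\sigma)$ and all channels $\N$ with at most $r$ Kraus operators.
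\end{corollary}

\begin{proof}
Let $\rho_{RA}\equiv\frac12|0\rangle\langle0|\otimes\rho+\frac12|1\rangle\langle1|\otimes\sigma$. Then $I(R;A)=\frac12D(\rho\Vert\sigma)-D(\frac{\rho+\sigma}2\Vert\sigma)$, and likewise at the output. Applying \eqref{eq:mono} to the last term gives
\begin{equation}
I(R;A)-I(R;B)\leq\tfrac12\big[D(\rho\Vert\sigma)-D(\N(\rho)\Vert\N(\sigma))\big].\label{eq:holevo}
\end{equation}
Let $\varepsilon>0$ be small, and suppose that the right side is at most the $\delta$ of Theorem~\ref{thm:main}. Take the two diagonal blocks in $R$ of the approximants in \eqref{eq:concl} and normalize them. We get four states of the form \eqref{eq:KI} within $O(\varepsilon)$ of the given ones. Replacing each $\sigma_j$ by $(1-\varepsilon)\sigma_j+\varepsilon\rho_j$ makes the relative entropies finite, and they are equal.

Let $\N'$ measure $j$, discard $S_j$, and prepare $b_j$, acting arbitrarily on $A_0$. This channel maps the new inputs to the new outputs, so $\dist(\rho,\sigma,\N)=O(\varepsilon)$. Now define $g_r(t)$ as the infimum of the deficit over all admissible triples with $\dist\geq t$, truncated at one.
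\end{proof}

\section{Necessity of the assumptions}

\begin{theorem}\label{thm:counter}
There are a constant $c>0$, positive definite density operators $\rho_n$ and $\sigma_n$, and channels $\N_n$ such that
\[
D(\rho_n\Vert\sigma_n)-D(\N_n(\rho_n)\Vert\N_n(\sigma_n))=O(1/n),
\]
while $\dist(\rho_n,\sigma_n,\N_n)\geq c$ for all large $n$.
\end{theorem}

We again suppress $n$, but limits are now ordinary limits. On a space of dimension $d$, write $\Vert x\Vert_\hs\equiv\Vert x\Vert_2/\sqrt d$.

We first encode many observables into two states. The combination of a controlled unitary with a quantum expander is taken from Ioana \cite{Ioa21}. Given Hermitian unitaries $w_1,\dots,w_N$ on a space $Q$, let $u_0\equiv\sum_i|i\rangle\langle i|\otimes w_i$, and let $u_1,u_2$ be the unitaries on $\mathbb C^N$ from Lemma~\ref{lem:exp}. Put $G\equiv\mathbb C^5\otimes\mathbb C^N$ and $d\equiv\dim(G\otimes Q)$. With $e_{kl}$ the matrix units on $\mathbb C^5$, define
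\begin{equation}
W\equiv I+\sum_{l=1}^4e_{l,l+1}+\sum_{l=0}^2e_{1,l+3}\otimes u_l,\qquad\Lambda\equiv\sum_{l=1}^5l\,e_{ll},\qquad H\equiv W\Lambda W^{-1}.\label{eq:W}
\end{equation}
The norms of $W$ and $W^{-1}$ are bounded by an absolute constant. Let $\mathbb E_G$ denote the trace-preserving conditional expectation onto $I_G\otimes\mathcal B(Q)$.

\begin{lemma}\label{lem:guard}
Let $\varsigma$ be a density operator on $G\otimes Q$ with $I/C\leq d\varsigma\leq CI$ for a constant $C$. Let $\T$ be a channel on $G\otimes Q$, with Kraus operators $K_a$, that changes both $\varsigma$ and $H\varsigma$ by $o(1)$ in trace norm. Then
\[
\sum_a\Vert K_a-\mathbb E_G(K_a)\Vert_\hs^2,\qquad\frac1N\sum_{i,a}\Vert[K_a,w_i]\Vert_\hs^2,\qquad\frac1N\sum_i\Vert\T^\dag(w_i)-w_i\Vert_\hs^2
\]
all tend to zero.
\end{lemma}

\begin{proof}
Put $\partial(x)^2\equiv\sum_a\Vert[K_a,x]\Vert_\hs^2$. By the Leibniz rule, the bounded sequences with $\partial(x)\to0$ form a norm-closed unital algebra $\mathcal F$. Since $\T^\dag(x)-x=\sum_aK_a^\dag[x,K_a]$, we have
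\begin{equation}
\Vert\T^\dag(x)-x\Vert_\hs\leq\partial(x).\label{eq:fix}
\end{equation}
In the other direction, $\Vert\T(\varsigma)-\varsigma\Vert_1\to0$ gives, for bounded $x$,
\[
C^{-1}\partial(x)^2\leq\sum_a\Vert[K_a,x]\varsigma^{1/2}\Vert_2^2=2\operatorname{Re}\Tr\{\varsigma x^\dag(x-\T^\dag(x))\}+o(1).
\]
Thus $x\in\mathcal F$ if and only if $\Vert\T^\dag(x)-x\Vert_\hs\to0$, and so $\mathcal F$ is a $C^*$-algebra. The same display shows that $H\in\mathcal F$, because $\T$ nearly fixes $\varsigma H^\dag$.

The idempotents $We_{ll}W^{-1}$ are fixed polynomials in $H$, so they lie in $\mathcal F$. So does the range projection $f(f+f^\dag-I)^{-1}$ of $f=\sum_{k\leq l}We_{kk}W^{-1}$, and it equals $\sum_{k\leq l}e_{kk}$ because $W$ is triangular. Hence $\mathcal F$ contains each $e_{ll}$, and then $W=\sum_lWe_{ll}W^{-1}e_{ll}$. Taking matrix entries, we find that it contains all $e_{kl}$ and $u_0,u_1,u_2$.

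The first limit follows from $e_{kl},u_1,u_2\in\mathcal F$ and Lemma~\ref{lem:exp}, applied entry by entry. For the second, the first limit lets us replace $K_a$ by $\mathbb E_G(K_a)$. The sum then becomes $\sum_a\Vert[\mathbb E_G(K_a),u_0]\Vert_\hs^2$, which tends to zero because $u_0\in\mathcal F$. The third follows from \eqref{eq:fix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $Q$ consist of $n$ qubits, with Pauli operators $X_j,Z_j$ and computational basis $|z\rangle$. Let the list $(w_i)$ contain $2^n$ copies of each $X_j$ and $n$ copies of each $Z^S\equiv\prod_{j\in S}Z_j$, where $S\subseteq\{1,\dots,n\}$. On $A\equiv G\otimes Q$ take
\[
\rho\propto W\Lambda W^\dag,\qquad\sigma\propto WW^\dag.
\]
Both lie between $I/(Cd)$ and $CI/d$ for an absolute constant $C$, and $H\sigma$ is a constant multiple of $\rho$.

For $\theta=(j,t)\in\{1,\dots,n\}\times\{0,1\}$, let $\Pi_\theta$ project onto $z_j=t$, and let the integers $m_\theta$ be distinct powers of $d^5$. Define
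\[
B\equiv\bigoplus_\theta(\Pi_\theta A)\otimes\mathbb C^{m_\theta},\qquad\N(x)\equiv\bigoplus_\theta\frac1n\Pi_\theta x\Pi_\theta\otimes\frac I{m_\theta}.
\]
Let $\mathcal G$ be the channel from $B$ to $A$ that discards $\theta$ and $\mathbb C^{m_\theta}$. Then $\mathcal G\circ\N$ dephases one random qubit. Each $Z_j$ commutes with all but a fraction $1/(2n)$ of the $w_i$, so $Z_jWZ_j-W$ has bounded norm and rank $O(d/n)$. Hence $\mathcal G\circ\N$ changes $\rho$ and $\sigma$ by $O(1/n)$ in trace norm. On states between $I/(Cd)$ and $CI/d$, both gradients of the relative entropy are bounded in operator norm by a constant. Together with \eqref{eq:mono} for $\mathcal G$, this shows that the deficit of $\N$ is $O(1/n)$.

Suppose that $\dist(\rho,\sigma,\N)\to0$ along a subsequence. By Lemma~\ref{lem:structure}, the approximating equality cases $(\rho',\sigma',\N')$ have the form \eqref{eq:KI}. Index their blocks by $l$, with projections $P_l$ on $A$, where $P_0$ projects onto $A_0$. Without changing the two outputs, we may assume that $\N'$ acts as follows. It measures $l$, discards $S_l$, draws $\nu$ with probability equal to the eigenvalue $b_{l\nu}$ of $b_l$, and prepares the corresponding eigenvector. For $l=0$ it prepares a fixed state, and $\nu$ takes a single value.

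Consider this experiment. Draw $z$ uniformly, and feed $|z\rangle$, with $G$ maximally mixed, into $\N'$. Record $(l,\nu)$, and measure the label $\theta=(j,t)$ and the string $z'$ at the output. By construction, $z'_j=t$. The average input is $I/d\leq C\sigma$. So an event concerning $(l,\nu,\theta,z')$ has probability $o(1)$ if it has probability $o(1)$ on the input $\sigma'$. We claim that each of the following holds with probability $1-o(1)$.

\emph{(a) $z'=z$.} The channel $\T=\mathcal G\circ\N'$ nearly fixes $\rho$ and $\sigma$. By Lemma~\ref{lem:guard},
\[
\Pr\{z'=z\}=2^{-n}\sum_S\frac1d\Tr\{Z^S\T^\dag(Z^S)\}\to1.
\]

\emph{(b) $l=\ell(z)$, where $\ell(z)$ is a most likely value of $l$ given $z$.} The channel with Kraus operators $P_l$ fixes $\rho'$ and $\sigma'$, so Lemma~\ref{lem:guard} applies to it. The operator $F_l\equiv\sum_z\Pr\{l|z\}\,I_G\otimes|z\rangle\langle z|$ is the average of $Z^S\mathbb E_G(P_l)Z^S$ over $S$. Hence $\sum_l\Vert P_l-F_l\Vert_\hs^2\to0$. It follows that the mean of $\sum_l\Pr\{l|z\}^2$ over $z$ tends to one, which proves (b).

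\emph{(c) $\ell(z')=\ell(z'\oplus e_j)$, where $\oplus\,e_j$ flips bit $j$.} Lemma~\ref{lem:guard} also gives $\frac1n\sum_{j,l}\Vert[F_l,X_j]\Vert_\hs^2\to0$. Together with (b), this shows that $\ell(z)=\ell(z\oplus e_j)$ for all but a fraction $o(1)$ of the pairs $(z,j)$. In the state $\N(\sigma)$, the distribution of $(z',j)$ is at most $C$ times the uniform one. So (c) fails with probability $o(1)$ in $\N(\sigma)$, hence in $\N'(\sigma')$, and hence in the experiment.

\emph{(d) $\theta=\vartheta(l,\nu)$ for a function $\vartheta$.} It suffices to consider the input $\sigma'$. The state $\N'(\sigma')$ has eigenvectors $f=(l,i,\nu)$ with eigenvalues $p_f=\sigma_{li}b_{l\nu}$, where the $\sigma_{li}$ are the eigenvalues of $\sigma_l$. The eigenvectors $g$ of $\N(\sigma)$ in the summand $\theta$ have eigenvalues $q_g$ within a factor $C$ of $1/(ndm_\theta)$. The distribution of $(l,\nu,\theta)$ is a marginal of $p_f|\langle f|g\rangle|^2$. By Lemma~\ref{lem:PS},
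\[
\sum_{f,g}|\langle f|g\rangle|^2(\sqrt{p_f}-\sqrt{q_g})^2\to0,
\]
so $q_g/p_f\in[\frac14,4]$ with probability $1-o(1)$. There are at most $d$ pairs $(l,i)$, so $\sigma_{li}\in[d^{-2},1]$ except with probability at most $1/d$. For large $n$, these two conditions imply $b_{l\nu}m_\theta\in[d^{-2},d^2]$. Given $(l,\nu)$, at most one $\theta$ satisfies this, which proves (d).

Combining (a)--(d), with probability $1-o(1)$ the string $z$ belongs to
\[
E_{l\nu}\equiv\{z:\ell(z)=\ell(z\oplus e_j)=l,\ z_j=t\},\qquad\text{where }(j,t)=\vartheta(l,\nu).
\]
Flipping bit $j$ shows that $|E_{l\nu}|\leq\frac12|\ell^{-1}(l)|$. Since $\Pr\{z,l,\nu\}\leq2^{-n}b_{l\nu}$, the event $z\in E_{l\nu}$ has probability at most $\frac12$. This is a contradiction.
\end{proof}

Lemma~\ref{lem:guard} also shows that one cannot require $\N'=\N$ in Corollary~\ref{cor:rel}. The mechanism is Ioana's theorem that two almost commuting families of matrices need not be close to commuting families \cite{Ioa21}.

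\begin{proposition}\label{prop:pt}
Let $Y$ be a qubit. There are sequences of positive definite density operators $\rho_{YB}$ and $\sigma_{YB}$ with $D(\rho_{YB}\Vert\sigma_{YB})-D(\rho_B\Vert\sigma_B)\to0$ whose trace distance from the pairs with finite relative entropy and zero deficit under $\Tr_Y$ is bounded below for large $n$.
\end{proposition}

\begin{proof}
Let $B\equiv G_1\otimes G_2\otimes Q$ have dimension $d$, with $Q$ as above. Let $\alpha_0\propto W\Lambda W^\dag$ and $\alpha_1\propto WW^\dag$ be built on $G_1Q$ from the list $Z_1,\dots,Z_n$. Build $\beta_0,\beta_1$ in the same way on $G_2Q$ from $X_1,\dots,X_n$. Scale all four to have trace $d$ on $B$. Then the $\omega_{xy}\equiv\alpha_x^{1/2}\beta_y\alpha_x^{1/2}/d$ are states, and we put
\[
\rho\equiv\tfrac12\sum_y|y\rangle\langle y|\otimes\omega_{0y},\qquad\sigma\equiv\tfrac12\sum_y|y\rangle\langle y|\otimes\omega_{1y}.
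\]
The two controlled unitaries have a commutator of $\hs$-norm $2/\sqrt n$. So the $\alpha_x$ commute with the $\beta_y$ in the $C^*$-algebra of bounded sequences modulo $\hs$-null sequences. By functional calculus, both relative entropies equal $\frac1{2d}\Tr\{\alpha_0(\beta_0+\beta_1)(\log\alpha_0-\log\alpha_1)\}+o(1)$.

Suppose that pairs with zero deficit come within $o(1)$ along a subsequence. By \eqref{eq:holevo} and Lemma~\ref{lem:structure}, we can write $B=\bigoplus_lL_l\otimes L'_l$ so that each $\omega_{xy}$ is within $o(1)$ of an operator $\bigoplus_l\alpha_{xl}\otimes\beta_{yl}$ with positive semi-definite factors. Let $\T_1$ measure $l$ and reset $L'_l$ to the normalization of $\beta_{1l}$. Let $\T_2$ measure $l$ and reset $L_l$ to the normalization of $\alpha_{1l}$. If such an operator is zero, use any state.

Then $\T_1$ nearly fixes $\omega_{01}$ and $\omega_{11}$, and $\T_2$ nearly fixes $\omega_{10}$ and $\omega_{11}$. Apply Lemma~\ref{lem:guard} to each with $\varsigma=\omega_{11}$, counting the idle register as part of $Q$. For some $j$, the contractions $\T_1^\dag(Z_j)$ and $\T_2^\dag(X_j)$ are within $o(1)$ of $Z_j$ and $X_j$ in $\hs$-norm. They commute, whereas $\Vert[Z_j,X_j]\Vert_\hs=2$.
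\end{proof}

\begin{remark}
We do not know how fast $g_r(t)$ must decay as $t\to0$. In particular, it is open whether $g_2$ can be taken to be a multiple of a power of $t$.
\end{remark}

\appendix

\section{Auxiliary results from the literature}\label{app}

\begin{lemma}[\cite{Pet88,KI02,HJPW04,MP04}]\label{lem:structure}
If the two sides of \eqref{eq:mono} are finite and equal, then \eqref{eq:spaces} and \eqref{eq:KI} hold for suitable decompositions and operators. If $I(R;Y|B)_\omega=0$, then $B=\bigoplus_lL_l\otimes L'_l$ and $\omega=\bigoplus_lp_l\,\omega_{RL_l}\otimes\omega_{YL'_l}$ for a probability distribution $p$ and density operators $\omega_{RL_l}$, $\omega_{YL'_l}$.
\end{lemma}

\begin{lemma}[\cite{PS70}]\label{lem:PS}
For $x,y\geq0$, we have $\Vert x-y\Vert_2^2\leq\Vert x^2-y^2\Vert_1\leq\Vert x-y\Vert_2\Vert x+y\Vert_2$.
\end{lemma}

\begin{lemma}[{\cite{Has07}, in the form of \cite[Lemma 4.3]{Ioa21}}]\label{lem:exp}
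There is an absolute constant $C_0$ such that, for every $N$, some unitaries $u_1,u_2$ on $\mathbb C^N$ satisfy
\[
\Big\Vert x-\frac{\Tr x}NI\Big\Vert_2^2\leq C_0\big(\Vert[u_1,x]\Vert_2^2+\Vert[u_2,x]\Vert_2^2\big)\quad\text{for all }x.
\]
\end{lemma}

\begin{lemma}[\cite{Kad84}]\label{lem:kadison}
Let $\mathcal M$ be a von Neumann algebra with a faithful normal finite trace, and let $\mathcal A$ be a maximal abelian $*$-subalgebra. Every projection $Q\in\mathcal M$ is Murray--von Neumann equivalent to a projection in $\mathcal A$.
\end{lemma}

\begin{proof}
We include the argument for this form of the result. Let $T$ be the center-valued trace, and take a maximal projection $P\in\mathcal A$ with $T(P)\leq T(Q)$. If equality fails, there is a non-zero projection $q\leq1-P$ with $T(q)=T(Q)-T(P)$. Choose $k$ and a non-zero central projection $z$ with $T(q)\geq2^{-k}z$.

If a projection $p\in\mathcal A$ is not abelian, then $\mathcal Ap$ contains a projection $p'$ that is not central in $p\mathcal Mp$. Cutting $p'$ or $p-p'$ by a central projection gives a non-zero $p''\leq p$ in $\mathcal A$ with $T(p'')\leq T(p)/2$. Start from $z(1-P)\neq0$. In at most $k$ steps we reach a non-zero $p\leq z(1-P)$ in $\mathcal A$ that is abelian or has $T(p)\leq2^{-k}z$. In either case $T(p)\leq T(q)$, so $P+p$ contradicts maximality.
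\end{proof}

\end{document}
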